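# A Short Proof of the Facet Extension Theorem for the Multiple Knapsack Polytope

Claude

*Autonomous unpublished manuscript*

The multiple knapsack polytope is the convex hull of all ways of packing weighted items into several knapsacks of limited capacity. Ferreira, Martin and Weismantel showed how to extend a facet-defining inequality that satisfies a certain slack condition to further items and knapsacks. When the extension is built from minimal covers, they characterized the cases in which it is again facet-defining. We give a short proof of their theorem. One count yields validity and all tight points, and the dimension of the face can then be read off. The starting inequality must not be a positive multiple of a constraint saying that an item is packed at most once. The original proof uses this assumption tacitly, and we show that it is needed.

## 1 Introduction and Notation

An instance of the *multiple knapsack problem* consists of a set $N$ of items with weights $f_i>0$ and a set $M$ of knapsacks with capacities $F_k>0$. Each item may be put into at most one knapsack, and no capacity may be exceeded. Ferreira, Martin and Weismantel [FMW93] studied inequalities for this problem that involve several knapsacks at once. Their most general facet result is the extension theorem [FMW93, Theorem 4.2], which rests on a validity criterion [FMW93, Theorem 4.1]. We prove both, using only elementary linear algebra.

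The original proof classifies the added knapsacks by the number of items they hold. It estimates the extended inequality once for validity, and in four more cases for the necessity of the facet condition. Sufficiency takes a separate argument.

We instead count the items missing from all added knapsacks together. The extended inequality then becomes the sum of two immediate bounds. At a tight point, at most one added item can be missing. This describes all tight points, and hence all equations of the face, so necessity and sufficiency follow from the same computation.

Section 2 reviews earlier work and two standard facts. Section 3 contains the proof of the extension theorem. Section 4 is a supplement, not needed for that proof, with brief proofs of the facet criteria in [FMW93, Section 3].

We use the following notation. A set $S\subseteq N$ *fits* into knapsack $k$ if $f(S):=\sum_{i\in S}f_i\le F_k$, and is a *cover* for $k$ otherwise. A cover is *minimal* if all its proper subsets fit. For $Q\subseteq N\times M$, an *assignment* on $Q$ is a vector $x\in\{0,1\}^Q$ that satisfies the capacity constraints $\sum_i f_ix_{ik}\le F_k$ and the *item constraints* $\sum_k x_{ik}\le 1$. It *omits* a set of items if it packs none of them. It is *tight* for an inequality if it satisfies that inequality with equality.

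## 2 The Multiple Knapsack Polytope: Background

Let $MK(Q)$ be the convex hull of the assignments on $Q$. As in [FMW93], we assume throughout that $f_i\le F_k$ whenever $x_{ik}$ is a variable. Thus all our polytopes $MK(Q)$ are full dimensional.

For a single knapsack, facets arising from minimal covers go back to Balas [B75], Hammer, Johnson and Peled [HJP75] and Wolsey [W75]; see the survey [H20]. Gottlieb and Rao [GR90] studied the generalized assignment polytope, in which the weight of an item depends on the knapsack. A cutting plane algorithm for the multiple knapsack problem appears in [FMW96]. The only earlier proof of the extension theorem known to us is the one in [FMW93]. Our comparisons refer to that preprint, as we have not seen the full text of [FMW96].

We use the usual indirect method for facets (see [NW88, Chapter I.4]). Suppose that $b^Tx\le\beta$, with $b\ne0$, is valid for $MK(Q)$ and has a tight assignment. Put
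$$C:=\{c\in\mathbb R^Q\mid c^Tx\text{ is constant on the tight assignments}\}.$$
This is the orthogonal complement of the set of differences of tight assignments. Hence *the face has dimension $|Q|-\dim C$, and it is a facet if and only if $C=\mathbb Rb$.*

**Lemma 2.1** *If a facet-defining inequality is not a positive multiple of an item constraint, then every item is omitted by some tight assignment.*

**Proof.** Otherwise the facet lies in the proper face defined by an item constraint, and so equals that face. A facet of a full dimensional polytope determines its inequality up to a positive factor. ■

## 3 Extending a Facet-defining Inequality

Let $A\subseteq N$, $B\subseteq M$ and $Q\subseteq A\times B$. Let $a^Ty\le\alpha$ be a facet-defining inequality for $MK(Q)$ that is not a positive multiple of an item constraint. Write $\sigma(y):=\alpha-a^Ty$ for its slack, and assume:

$(\star)$ *If an assignment $y$ on $Q$ omits a set $U\subseteq A$, then $\sigma(y)\ge|U|-1$.*

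In [FMW93] this is required for $|U|\ge2$. For smaller sets it is automatic.

Choose distinct *new knapsacks* $k_1,\dots,k_r\in M\setminus B$, where $r\ge1$, and pairwise disjoint nonempty sets $T_1,\dots,T_r\subseteq N\setminus A$. Let $\beta_v$ be the largest size of a subset of $T_v$ that fits into $k_v$, and put
$$\tilde Q:=Q\cup\bigcup_{v=1}^r\big((A\cup T_v)\times\{k_v\}\big).$$
For $x\in\mathbb R^{\tilde Q}$, let $y$ denote its restriction to $Q$. The *extended inequality* is
$$a^Ty+\sum_{v=1}^r\ \sum_{i\in A\cup T_v}x_{ik_v}\ \le\ \alpha+\sum_{v=1}^r\beta_v. \tag{1}$$

**Theorem 3.1** ([FMW93, Theorem 4.1]) *In the above setting, (1) is valid for $MK(\tilde Q)$ if and only if, for every $v$, no item of $A$ fits into $k_v$ together with $\beta_v$ items of $T_v$.*

**Proof.** For an assignment $x$ on $\tilde Q$, let $U$ be the set of items of $A$ that lie in new knapsacks, and let
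$$h:=\sum_{v=1}^r\Big(\beta_v-\sum_{t\in T_v}x_{tk_v}\Big).$$
Each of the $r$ summands is a nonnegative integer, and (1) reads
$$|U|\le\sigma(y)+h. \tag{2}$$

Assume the condition. If $U=\emptyset$, then (2) is clear. If $U\neq\emptyset$, the condition gives $h\ge1$, and $(\star)$ gives $\sigma(y)\ge|U|-1$ because $y$ omits $U$. Their sum is (2).

Conversely, suppose that $i\in A$ fits into $k_v$ together with $\beta_v$ items of $T_v$. Pack $k_v$ in this way, and put $\beta_w$ items of $T_w$ into every other $k_w$. By Lemma 2.1 we can choose $y$ to omit $i$ and have $\sigma(y)=0$. Then (2) reads $1\le0$. ■

**Definition.** A *trade* for $k_v$ is a pair $(t,U)$, with $t\in T_v$ and $\emptyset\ne U\subseteq A$, such that

- $(T_v\setminus\{t\})\cup U$ fits into $k_v$;
- some assignment $y$ on $Q$ omits $U$ and has $\sigma(y)=|U|-1$.

The trade is *large* if $|U|\ge2$.

The last sentence of the next theorem is [FMW93, Theorem 4.2].

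**Theorem 3.2** *In the above setting, suppose that $T_v\cup\{i\}$ is a minimal cover for $k_v$, for all $i\in A$ and all $v$. Let $q$ be the number of new knapsacks that have no large trade. Then (1) defines a face of $MK(\tilde Q)$ of dimension $|\tilde Q|-1-q$. In particular, it defines a facet if and only if every new knapsack has a large trade.*

**Proof.** By minimality $\beta_v=|T_v|$, so (1) is valid by Theorem 3.1. The proof of (2) shows that $x$ is tight exactly when
$$U=\emptyset,\ \ h=0,\ \ \sigma(y)=0\qquad\text{or}\qquad U\ne\emptyset,\ \ h=1,\ \ \sigma(y)=|U|-1.$$
In the first case every $k_v$ holds exactly $T_v$. Call this the *standard packing*. In the second case just one item $t$ of the standard packing is missing, say $t\in T_v$. The other new knapsacks have no room for an item of $A$, so all of $U$ lies in $k_v$, and $(t,U)$ is a trade. Conversely, every trade together with its $y$ gives a tight assignment. Thus *the packings of the new knapsacks that occur in tight assignments are precisely the standard packing and those obtained from it by one trade.*

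Let $b$ be the coefficient vector of (1), and let $C$ be its space from Section 2. The standard packing can be combined with every assignment $y$ on the facet $\sigma(y)=0$. So the restriction of any $c\in C$ to $Q$ is a multiple of $a$. Therefore $C=\mathbb Rb\oplus C'$, where $C'$ consists of the members of $C$ that vanish on $Q$.

A vector $c$ that vanishes on $Q$ belongs to $C$ if and only if no trade changes $c^Tx$, that is,
$$c_{tk_v}=\sum_{i\in U}c_{ik_v}\qquad\text{for every $v$ and every trade $(t,U)$ for $k_v$.} \tag{3}$$
By minimality and Lemma 2.1, all pairs $(t,\{i\})$ with $t\in T_v$ and $i\in A$ are trades. Their equations say that the coefficients belonging to $k_v$ have a common value $\gamma_v$. The remaining equations then read $\gamma_v=|U|\gamma_v$ with $|U|\ge2$. So $\gamma_v$ is zero if $k_v$ has a large trade, and is free otherwise. Hence $\dim C'=q$. ■

The tight points behind (3) are those used in the sufficiency proof of [FMW93]. The count (2) shows that there are no others, which makes a separate proof of necessity unnecessary.

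The next example shows that item constraints must be excluded. The statements in [FMW93] do not mention this, but their proofs use the conclusion of Lemma 2.1.

**Example 3.3** Let $f=(1,1,2)$, $F=(2,2)$, $A=\{1,2\}$, $B=\{1\}$ and $Q=A\times B$. The item constraint $y_{11}\le1$ defines a facet of $MK(Q)=[0,1]^2$ and satisfies $(\star)$. Take $k_1=2$ and $T_1=\{3\}$. The minimal cover assumption holds, and $(3,\{1,2\})$ is a large trade, with $y=0$. Yet the extended inequality
$$x_{11}+x_{12}+x_{22}+x_{32}\le2$$
does not define a facet. It is the sum of the valid inequalities $x_{11}+x_{12}\le1$ and $x_{22}+x_{32}\le1$. ■

**Remark 3.4** The exclusion loses no facets. Let $a^Ty\le\alpha$ be a positive multiple of the constraint of item $i$, and keep the other assumptions of Theorem 3.2. The proof that (1) is valid still applies. Suppose that $x$ omits $i$. If $U=\emptyset$, then (2) is strict because $\sigma(y)=\alpha>0$. If $U\ne\emptyset$, then $h\ge1$, and $(\star)$ applied to $U\cup\{i\}$ gives $\sigma(y)\ge|U|$, so (2) is again strict. The face therefore satisfies the additional equation $\sum_kx_{ik}=1$ and is not a facet. ■

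**Remark 3.5** The weights entered only through two facts: single items fit, and subsets of fitting sets fit. The proofs therefore also give the versions for the generalized assignment polytope noted in [FMW93, Remark 4.8]. ■

## 4 Two Classes of Joint Inequalities

The exchanges and the cardinality vectors in this section come from [FMW93]; we only shorten the arguments. Both inequalities have a positive right-hand side. Hence $C=\mathbb Rb\oplus C_0$, where $C_0$ is the space of vectors orthogonal to all tight assignments. The face is a facet if and only if $C_0=\{0\}$.

### 4.1 Heterogeneous Two-Covers

Let $k\ne l$ be knapsacks, let $S$ be a cover for $k$, and let $G\subseteq N\setminus S$. Put $s:=|S|$, so that $s\ge2$. On $MK((S\cup G)\times M)$ consider
$$\sum_{i\in S}x_{ik}+(s-1)\sum_{i\in S\cup G}x_{il}\le s(s-1). \tag{4}$$

**Theorem 4.1** ([FMW93, Theorems 3.1.1 and 3.1.2])

*(a) Inequality (4) is valid if and only if no $s$-subset of $S\cup G$ other than $S$ fits into $l$.*

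*(b) Suppose that $S$ is a minimal cover for $k$ and fits into $l$, that $|G|\ge s$, and that a subset of $G$ fits into $l$ exactly when it has at most $s-1$ items. Then (4) defines a facet if and only if it is valid and every $i\in S$ fits into $l$ together with some $s-2$ items of $G$.*

**Proof.** Let $p\le s-1$ be the number of items of $S$ in $k$, and let $L$ be the content of $l$. The left-hand side of (4) is $p+(s-1)|L|$.

(a) Under the condition, either $|L|\le s-1$, or $L=S$ and $p=0$. In both cases (4) holds. If an $s$-set $L\ne S$ fits into $l$, packing it there and putting an item of $S\setminus L$ into $k$ violates (4).

(b) Assume validity. An assignment is tight exactly when $L=S$ or $p=|L|=s-1$. In the second case $L$ contains at most one item of $S$. So if $i\in S$ violates the condition, all tight assignments satisfy the additional linear equation $|L\setminus\{i\}|=s-1$, and the face is not a facet.

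Now assume the condition, and let $c\in C_0$. For $i\in S$ and an $(s-1)$-set $D\subseteq G$, putting $S\setminus\{i\}$ into $k$ and $D$ into $l$ is tight. Varying $i$ and $D$ shows that $c$ is constant on $S\times\{k\}$ and on $G\times\{l\}$. For a suitable $D$, item $i$ can replace an item of $D$, so $c$ is constant on $(S\cup G)\times\{l\}$. This constant is zero, since putting just $S$ into $l$ is tight. The constant on $S\times\{k\}$ is then zero too. Each variable absent from (4) can be raised from 0 to 1 in one of these tight assignments. Hence $c=0$. ■

### 4.2 Multiple Covers

Let $J\subseteq M$ with $|J|\ge2$, and let $S=\{1,\dots,s\}$ with $f_1\le\dots\le f_s$. Assume that $S$ is a *minimal multiple cover*: $f(S)>\sum_{k\in J}F_k$, while every $S\setminus\{i\}$ can be packed into the knapsacks of $J$. Then
$$\sum_{i\in S}\sum_{k\in J}x_{ik}\le s-1 \tag{5}$$
is valid for $MK(S\times J)$. The tight assignments are those that omit exactly one item.

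The *exchange graph* has node set $S\times J$. For $i<i'$, it joins $(i,k)$ and $(i',k)$ if some tight assignment omits $i$ and puts an item $j\ge i'$ into $k$. Let $d$ be its number of components. The *cardinality vector* $g(x)\in\mathbb R^d$ lists the sums of $x$ over these components. Let $\rho$ be the rank of the set of cardinality vectors of tight assignments.

**Theorem 4.2** ([FMW93, Theorems 3.2.2 and 3.2.5, Corollary 3.2.6])

*(a) The face defined by (5) has dimension $s|J|-1-(d-\rho)$. It is a facet if and only if $\rho=d$.*

*(b) If the knapsacks in $J$ have equal capacities, it is a facet if and only if some tight assignment puts different numbers of items into two of them.*

**Proof.** (a) Let $c\in C_0$. Take a tight assignment that omits $i$ and puts $j>i$ into $k$. For $i\le u<j$, first replace item $u$ by $i$ (doing nothing if $u=i$), and then replace $j$ by $u$. Both steps give tight assignments, and the second shows that $c_{uk}=c_{jk}$. So $c$ is constant on each component. A vector $c$ with constant values $\gamma\in\mathbb R^d$ on the components satisfies $c^Tx=\gamma^Tg(x)$. Hence $\dim C_0=d-\rho$.

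(b) Now the contents of the knapsacks can be permuted. A tight assignment omitting item 1 can thus have item $s$ in any knapsack, so the components are the sets $S\times\{k\}$. If every tight $x$ has a constant vector $g(x)$, then $\rho=1<d$. Otherwise take a nonconstant one. The differences of its permutations span all vectors with coordinate sum zero, while its own coordinate sum is $s-1>0$. So $\rho=d$. ■

## 5 Conclusions

The extension theorem rests on the fact that a tight point differs from the standard packing of the new knapsacks by at most one trade. This gives both directions of the facet criterion, and also the dimension of the face when the criterion fails. Under the slack and minimal cover assumptions, item constraints are the only starting facets to which the criterion does not apply, and their extensions never define facets.

## References

[B75] E. Balas, "Facets of the Knapsack Polytope", *Mathematical Programming* 8, 146–164 (1975).

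[FMW93] C. E. Ferreira, A. Martin and R. Weismantel, "Facets for the Multiple Knapsack Problem", Konrad-Zuse-Zentrum für Informationstechnik Berlin, Preprint SC 93-04 (1993).

[FMW96] C. E. Ferreira, A. Martin and R. Weismantel, "Solving Multiple Knapsack Problems by Cutting Planes", *SIAM Journal on Optimization* 6, 858–877 (1996).

[GR90] E. S. Gottlieb and M. R. Rao, "The Generalized Assignment Problem: Valid Inequalities and Facets", *Mathematical Programming* 46, 31–52 (1990).

[HJP75] P. L. Hammer, E. L. Johnson and U. N. Peled, "Facets of Regular 0-1 Polytopes", *Mathematical Programming* 8, 179–206 (1975).

[H20] C. Hojny, T. Gally, O. Habeck, H. Lüthen, F. Matter, M. E. Pfetsch and A. Schmitt, "Knapsack Polytopes: a Survey", *Annals of Operations Research* 292, 469–517 (2020).

[NW88] G. L. Nemhauser and L. A. Wolsey, *Integer and Combinatorial Optimization*, Wiley, New York (1988).

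[W75] L. A. Wolsey, "Faces for a Linear Inequality in 0-1 Variables", *Mathematical Programming* 8, 165–178 (1975).
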